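# Last-Minute Voting With Extendable Deadlines: Tight Bounds on Overtime in Cheap or Close Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long last-minute voting can delay an election whose deadline is extended in response to late votes. We use the public-tally model of Yaish, Abramova and Böhme, with informed blocs of sizes $n$ and $n+\Delta$, a voting cost $c$, and a fixed number of bandwagon voters. We consider closing rules that grant another turn whenever the lead changes, and that a lone vote cannot otherwise prolong.

Suppose that no bandwagon voter arrives in the last scheduled turn, and that either voting is cheap ($c^2n\to0$) or the race is close ($c^2(\Delta+1)$ is below a small constant and $\Delta=o(n)$). We prove that every such rule has a symmetric, history-dependent equilibrium in which informed voters wait for the last scheduled turn and then, with probability $1-o(1)$, force at least
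$$(1-\ln 2-o(1))\,\frac{n}{\ln(n+cn^{3/2})}$$
extensions. The constant is optimal: for the rule that closes as soon as the lead stops changing, we prove a matching bound on the expected overtime of every symmetric equilibrium. Under that rule, expected overtime is bounded independently of $n$ once $\Delta$ exceeds a constant multiple of $1/c^2$.

## 1 Introduction

When interim results are public, voters may prefer to act just before the ballot closes. In an attack on the Compound governance protocol in July 2024, 82% of the votes in favor arrived in the final 34 minutes [PC+26]. A natural defense is to extend the deadline, so that a side which has just lost the lead can reply. But the reply can trigger another extension, and urgent proposals cannot wait indefinitely.

Yaish, Abramova and Böhme [YAB24] introduced a model of costly voting in which voters choose when to vote. For three voters and two turns, they exhibit "late-bloomer" equilibria, where no informed voter votes early. They warn that deadline extensions increase the risk posed by such equilibria. Their deadline is fixed, however, so their analysis cannot measure this risk. We therefore ask:

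> *If the losing side may always reply to a change of lead, how long can rational, uncoordinated voters keep the ballot open?*

### 1.1 Our Contributions

We answer this question, including the leading constant, for elections that are cheap or close. Our main result is a lower bound for a whole class of closing rules. We match it with an upper bound for the simplest rule in the class.

**Our model.** We take the model of [YAB24] with $T$ scheduled turns, informed blocs of sizes $n$ and $n+\Delta$, and $m$ uninformed voters who follow the leader. Both $T$ and $m$ are fixed. A closing rule is *admissible* if a change of lead always earns another turn, and a turn with no such change and at most one vote ends the election. The *quiet rule* closes whenever the lead does not change. Members of a bloc use the same strategy, which may depend on past tallies, and they randomize independently.

**Endgame analysis.** The game is finite, so one might expect long contests to unravel in favor of the larger bloc. We show that in cheap or close elections, either bloc can be the likely winner as long as enough voters remain and the margin is moderate. The choice between such continuations then gives voters their incentives in earlier turns.

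**Timing game analysis.** Theorem 4.2 constructs late-bloomer equilibria with $\Omega(n/\ln n)$ extensions under every admissible rule. It applies to cheap or close elections in which no uninformed voter arrives in turn $T$. Theorems 4.5 and 4.6 give upper bounds for the quiet rule. Table 1 summarizes the results. For a small fixed cost, the worst-case delay changes from nearly linear in $n$ to bounded as $\Delta$ passes the scale $1/c^2$.

| Regime | Largest expected overtime |
|---|---|
| $c^2n\to0$, any $\Delta$ | $(1-\ln2+o(1))\,n/\ln n$ |
| fixed $c>0$, with $c^2(\Delta+1)$ small | $\frac23(1-\ln2+o(1))\,n/\ln n$ |
| $\Delta\ge3m+18/c^2$, any $n$ | $O\big(c^{-2}/\ln(1/c)\big)$ as $c\to0$ |

*Table 1: Symmetric equilibria under the quiet rule. The lower bounds in the first two rows assume no uninformed arrivals in turn $T$, and hold for all admissible rules.*

### 1.2 Related Work

We know of no earlier bounds on equilibrium overtime in costly elections. We group related work by how the ballot closes.

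**Fixed deadlines.** The closest work is [YAB24], whose Theorem 4.7 gives late-bloomer equilibria for $n=m=1$, $\Delta=0$ and $T=2$. The one-turn game between two blocs is due to Palfrey and Rosenthal [PR83]. Gersbach, Mamageishvili and Tejada [GMT21] show that a head start of order $1/c^2$ deters all turnout in a one-turn Poisson game. The same scale appears here as a difference between bloc sizes.

**Adaptive deadlines.** Bognar, Börgers and Meyer-ter-Vehn [BBM15] design an optimal costly voting procedure in which a planner solicits votes. Bhatt, Gehrlein and Valkanova [BGV26] derive optimal stopping rules for exogenously arriving votes. In neither work do voters choose their timing. Ockenfels and Roth [OR06] compare fixed and extendable deadlines in auctions.

**Techniques.** Providing incentives by selecting among continuation equilibria is standard in repeated games [BK85, APS90]. We round continuation values by first-order sigma-delta quantization [DD03]. Our variance argument adapts known bounds on the influence of individual players [FLP98, AS00].

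## 2 Preliminaries

**Informed voters.** There are $n$ informed voters of type $\mathtt F$ and $n+\Delta$ of type $\mathtt A$, where $\Delta\ge0$. In each turn, those who have not yet voted simultaneously choose to vote for their preference or to wait. Votes are irrevocable and cost $c\in[0,1)$. When the ballot closes, the majority wins, and a fair coin breaks ties. A voter receives $1$ if her side wins and $-1$ otherwise.

**Uninformed voters.** Each of $m$ uninformed voters independently arrives in turn $t\le T$ with probability $q_t$, where $\sum_tq_t\le1$. She votes for the current leader, or uniformly at a tie.

**Interim tally.** After each turn, the two vote totals are published without the identities of the voters. A *history* is a sequence of tallies. A turn is an *overturn* if it changes which of the following holds: $\mathtt F$ leads, the tally is tied, or $\mathtt A$ leads.

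**Closing rules.** After each turn $t\ge T$, a closing rule decides from the history whether the ballot closes. If it closes after turn $\tau$, the *overtime* is $W=\tau-T$.

**Definition 2.1.** A rule is *admissible* if, for all turns $t\ge T$:

- **(R1)** the ballot stays open after an overturn;
- **(R2)** the ballot closes after a turn that is not an overturn and has at most one vote.

The *quiet rule* closes after the first turn $t\ge T$ that is not an overturn.

The name follows the Internet Computer's "wait for quiet" mechanism, which additionally limits the total extension. Every extension requires a vote, so our game is finite.

### 2.1 Solution Concept

As in [YAB24], we use weak perfect Bayesian equilibrium (WPBE): strategies are sequentially rational, and beliefs obey Bayes' rule at information sets reached with positive probability. An *equilibrium* is a WPBE that is symmetric within types. That is, at each history, all remaining members of a bloc vote with the same probability.

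We allow this probability to depend on the whole history, whereas in [YAB24] it depends on the turn and the current tally. The two notions agree in their two-turn game. We do not impose symmetry across types, since our blocs may differ in size.

### 2.2 Overtime Game

Our construction first treats the game without uninformed voters. There, the tally reveals how many voters remain. Every history has a continuation equilibrium, by backward induction and Nash's theorem for symmetric games. To verify an equilibrium it suffices to check one-turn deviations.

**Positions.** A *position* is a history at the start of a turn $t\ge T$ with the ballot open. If its tally is $\langle\theta^{\mathtt F},\theta^{\mathtt A}\rangle$, its *margin* and *reserve* are
$$d=|\theta^{\mathtt F}-\theta^{\mathtt A}|,\qquad r=n-\max(\theta^{\mathtt F},\theta^{\mathtt A}).$$
Each bloc has at least $r$ voters left, the trailing bloc has at least $r+d$, and $2r+d+\Delta$ remain in total.

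**Values.** The *value* of a continuation equilibrium is $P(\mathtt F\text{ wins})-P(\mathtt A\text{ wins})$. Two equilibria *$\eta$-bracket* a number $g$ if their values lie in $[g-\eta,g]$ and $[g,g+\eta]$, respectively.

**Net cost.** Waiting saves the cost only if the voter never votes. The *net cost* of a continuation equilibrium is $c$ times the largest probability that a given remaining voter never votes. If $r>0$ and $\rho$ voters abstain in expectation, symmetry bounds the net cost by $c\min(1,\rho/r)$.

**Notation.** We write $L=\ln(n+cn^{3/2})$. In limits as $n\to\infty$, the parameters $c$, $\Delta$, $\vec q$ and the rule may vary with $n$.

## 3 Endgame Analysis

In this section $m=0$ and the rule is admissible. Omitted proofs are in Appendix A.

### 3.1 Ending the Election

**Proposition 3.1 (Concession).** *At a position with $d\ge2$, there is an equilibrium in which everyone waits and the leader wins.*

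*Proof.* A single vote is not an overturn, so by (R2) the ballot closes with the same winner. After other deviations, use arbitrary equilibria. ∎

The smaller bloc can also win from behind. All its members vote, and the larger bloc fights back only if one of them shirks.

**Proposition 3.2 (All-in).** *At a position where $\mathtt A$ leads, $r\ge20$ and $c^2r\le1/1600$, there is an equilibrium in which all remaining $\mathtt F$ voters vote, and $\mathtt A$ waits and then concedes.*

### 3.2 Prolonging the Election

The next result builds an equilibrium one turn earlier. We reward a bloc slightly when its turnout is near a target $\lambda$. Its members then prefer voting when expected turnout is too low, and waiting when it is too high.

Fix a position $h$ where both blocs have voters left. Call one bloc the *mover*, and let $N$ be its number of remaining voters. Let $h(x,y)$ be the history after the mover casts $x$ votes and the other bloc casts $y$.

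**Proposition 3.3 (Steering).** *There are absolute constants $C,\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le N/2$, $\sigma=\sqrt\lambda$, $\eta>0$ and*
$$\delta\ge C\big(\eta/\sigma+\sigma(c'+\varepsilon)\big).$$
*Let a number $w$ and a set $G\subseteq\{0,\dots,N\}$ satisfy:*

1. *If $|Np-\lambda|\le\sigma$ and $X'\sim\mathrm{Bin}(N-1,p)$, then $P(\{X',X'+1\}\not\subseteq G)\le\varepsilon$.*
2. *For $x\in G$ and $y\in\{0,1\}$, every $g\in[w-\delta,w+\delta]$ is $\eta$-bracketed by equilibria at $h(x,y)$ of net cost at most $c'$.*

*Then $h$ has an equilibrium with value within $\delta$ of $w$. In its first turn, only the mover votes, with a probability $p$ such that $|Np-\lambda|\le\sigma$. After $x\in G$, play follows one of the equilibria in condition 2.*

We call this first turn a *move*. Chaining large moves lets either bloc be the likely winner. When $\Delta$ is small, it also leaves few abstainers, which makes the net cost small even for constant $c$.

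**Proposition 3.4 (Endgame).** *There are absolute constants $r_0,\kappa_0>0$ with the following property. Suppose that*
$$\max\{r_0,\min(n,\Delta)\}\le B\le n,\qquad c^2B\le\kappa_0.\tag{1}$$
*Every position with $r\ge r_0$ and $2\le d\le r/4$ has an equilibrium of value at least $1/2$ and one of value at most $-1/2$. If $B<n$, both have at most $5B$ abstainers in expectation.*

## 4 Timing Game Analysis

### 4.1 Equilibria With Long Overtime

Intuitively, a bloc that trails by $d$ can aim for $2d$ votes. It then falls short with probability about $e^{-(1-\ln2)d}$. Margins near $L/(1-\ln2)$ make such accidents rare, and each overturn lowers the reserve by the new margin. This process can be sustained in an exact equilibrium.

**Proposition 4.1.** *Let $m=0$, let the rule be admissible, and fix $\gamma\in(0,1/8)$. Let $n\to\infty$, with $B$ satisfying (1) and $cB=o(\sqrt n)$. For every position with $d\le20L$ and $r\ge(1-\gamma)n$, and every $|w|\le1/8$, there is an equilibrium of value $w+o(1)$ that, with probability $1-o(1)$, begins with $\lfloor(1-4\gamma)(1-\ln2)n/L\rfloor$ consecutive overturns.*

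Because we can choose the value, we can make an early lead slightly harmful. This deters early votes even when they cannot be told apart from uninformed ones.

**Theorem 4.2 (Lower bound).** *For every $T\ge1$ and $m\ge0$ there is $\kappa>0$ such that the following holds. Let $n\to\infty$ and $q_T=0$, and assume one of:*

- *(cheap) $c^2n\to0$;*
- *(close) $c^2(\Delta+1)\le\kappa$ and $\Delta=o(n)$.*

*Every admissible rule has an equilibrium in which no informed voter votes before turn $T$ and, with probability $1-o(1)$,*
$$W\ge(1-\ln2-o(1))\,n/L.$$

### 4.2 Limits on Overtime

Our upper bounds allow any $\vec q$. They combine a counting argument with an incentive constraint. The *state* records who has voted so far, when, and for whom.

Given a parameter $\Lambda$, call a turn $t>T$ *risky* if, conditional on the state at its start, it has probability more than $e^{-\Lambda}$ of closing the ballot while receiving at most $\Lambda^2$ votes.

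**Proposition 4.3.** *Consider the quiet rule and any profile that is symmetric within types. Suppose that one alternative receives at most $K$ votes in expectation, and let $U$ be the expected number of risky turns. As $\Lambda\to\infty$, uniformly in all other parameters,*
$$\mathbb EW\le(1-\ln2+o(1))\,K/\Lambda+O(U+\Lambda^4).$$
*In particular, $\mathbb EW\le(1-\ln2+o(1))K/\ln K$ as $K\to\infty$. Also, $\mathbb EW\le3K+3$ always.*

Let $V_t$ be the expectation of the outcome ($\pm1$) given the state at the start of turn $t$. It is a martingale, so its squared increments from any history onward have expected sum at most $1$.

**Proposition 4.4.** *Let $h$ be a history at the start of turn $t$ that has positive probability in an equilibrium. Suppose that a bloc votes there with probability $p\in(0,1)$. Conditional on $h$, let $\bar N>0$ be its expected number of remaining voters, and $R$ its expected number of eventual abstainers. Then*
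$$\mathbb E[(V_{t+1}-V_t)^2\mid h]\ge\frac{c^2R^2p}{\bar N(1-p)}.$$

Thus, when $c\sqrt n$ is large, a long contest needs nearly full expected turnout. An accidental closing destroys turnout, so accidents must be rarer than they could be if voting were free. This is the source of the term $cn^{3/2}$.

**Theorem 4.5 (Upper bound).** *Fix $m$. Under the quiet rule, for all $c$, $\Delta$ and $\vec q$, every equilibrium satisfies $\mathbb EW\le(1-\ln2+o(1))\,n/L$ as $n\to\infty$.*

Finally, the restriction on $c^2\Delta$ in the close case is necessary up to a constant factor.

**Theorem 4.6 (Unequal blocs).** *Fix $m$. Under the quiet rule, if $c>0$ and $\Delta\ge3m+18/c^2$, every equilibrium has at most $8/c^2$ informed $\mathtt A$ votes in expectation. Hence $\mathbb EW\le24/c^2+3m+3$, and $\mathbb EW=O(c^{-2}/\ln(1/c))$ as $c\to0$, uniformly in $n$. For $m=0$, this order is attained for some $n=\Theta(c^{-2})$.*

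## 5 Conclusion

In cheap or close elections, and under the assumptions of Theorem 4.2, a right of reply lets last-minute voting run for order $n/\ln n$ extra turns. The quiet rule is asymptotically the best admissible rule there. A designer who needs a smaller worst-case delay must leave this class, for example by capping extensions.

Our bounds concern the slowest equilibrium, and do not predict which equilibrium is played. The lower bound does not cover large costs, intermediate values of $c^2\Delta$, uninformed arrivals in turn $T$, or rules that any single vote can prolong. We leave these cases open.

## References

- [APS90] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.
- [AS00] N. Al-Najjar, R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory* 92, 2000.
- [BBM15] K. Bognar, T. Börgers, M. Meyer-ter-Vehn. An optimal voting procedure when voting is costly. *J. Economic Theory* 159, 2015.
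- [BGV26] B. N. Bhatt, J. Gehrlein, K. Valkanova. Optimal dynamic majority-quorum rules: theory and evidence. arXiv:2610.14391.
- [BK85] J.-P. Benoît, V. Krishna. Finitely repeated games. *Econometrica* 53, 1985.
- [DD03] I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics* 158, 2003.
- [FLP98] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? *J. Economic Theory* 79, 1998.
- [GMT21] H. Gersbach, A. Mamageishvili, O. Tejada. The effect of handicaps on turnout for large electorates with an application to assessment voting. *J. Economic Theory* 195, 2021. See also arXiv:1712.05470.
- [KB80] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.
- [KW82] D. Kreps, R. Wilson. Sequential equilibria. *Econometrica* 50, 1982.
- [OR06] A. Ockenfels, A. Roth. Late and multiple bidding in second price Internet auctions. *Games and Economic Behavior* 55, 2006.
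- [PC+26] V. Pahari, B. Chandrasekaran, J. Messias, K. Gummadi, A. Dash. On exercising governance power in decentralized autonomous organizations. arXiv:2607.26204.
- [PR83] T. Palfrey, H. Rosenthal. A strategic calculus of voting. *Public Choice* 41, 1983.
- [YAB24] A. Yaish, S. Abramova, R. Böhme. Strategic vote timing in online elections with public tallies. arXiv:2402.09776.

## A Proofs

In Sections A.1–A.4, histories for which we specify no continuation are assigned arbitrary equilibria.

### A.1 Proof of Proposition 3.2

If all $\mathtt F$ voters vote, $\mathtt F$ leads by $r$, or by $r-1$ if one $\mathtt A$ voter deviates. In both cases we continue with concession. So $\mathtt A$ voters prefer to wait, and $\mathtt F$ voters receive $1-c>5/6$.

If one $\mathtt F$ voter deviates, (R1) keeps the ballot open. Now $\mathtt F$ leads by $d=r-1\ge19$ and has one voter left, while $\mathtt A$ has $b=d+\Delta+1$. It suffices to find an equilibrium here in which $\mathtt A$ wins with probability at least $1/12$, since the deviator then receives at most $5/6$.

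If $\Delta=0$, let all remaining voters vote at every history. This gives a tie and utility $-c$. A voter who waits receives $-1$, or $-c$ if she votes later. So this is an equilibrium in which $\mathtt A$ wins with probability $1/2$.

Now let $\Delta\ge1$. After the current turn, use concession wherever the margin is at least $2$.

**Incentives.** Fix the action of the last $\mathtt F$ voter. Let $u_j\in[-1,1]$ be the expected outcome for $\mathtt A$ when exactly $j$ of its voters wait. For $j\le\Delta-1$, $\mathtt A$ has more than $n$ votes, so $u_j=1$. For $j\ge\Delta+3$, it trails by at least $2$, so $u_j=-1$.

Suppose that $\mathtt A$ voters wait with probability $s_0=(\Delta+1)/b$, and let $P_j$ be the probabilities of $\mathrm{Bin}(b-1,s_0)$. Then $P:=P_\Delta=P_{\Delta+1}$ is the largest of them, and
$$\frac{P_{\Delta-1}+P_{\Delta+2}}{P}=\frac{\Delta}{\Delta+1}\cdot\frac d{d+1}+\frac{\Delta+1}{\Delta+2}\cdot\frac{d-1}d\ge1.1.$$
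The variance is at most $d$, so Chebyshev's inequality gives $P\ge\frac{3/4}{4\sqrt d+1}\ge0.15/\sqrt d$. An $\mathtt A$ vote therefore improves the expected outcome by
$$\begin{aligned}\sum_jP_j(u_j-u_{j+1})&=P_{\Delta-1}+P_{\Delta+2}+u_\Delta(P-P_{\Delta-1})-u_{\Delta+2}(P-P_{\Delta+2})\\&\ge2(P_{\Delta-1}+P_{\Delta+2}-P)\ge0.03/\sqrt d>c.\end{aligned}$$

**Equilibrium.** Apply Kakutani's theorem to the best responses, with $\mathtt A$'s waiting probability $s$ restricted to $[0,s_0]$ and the $\mathtt F$ voter unrestricted. At $s_0$, voting is strictly better for $\mathtt A$ whatever the $\mathtt F$ voter does. So the restriction does not bind, and the fixed point is an equilibrium.

**Winning probability.** Let $J\sim\mathrm{Bin}(b,s_0)$. As $s\le s_0$, $\mathtt A$ wins with probability at least $P(J\le\Delta-1)$. An integer mean of a binomial distribution is also its median [KB80], so $P(J\le\Delta+1)\ge1/2$. Moreover,
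$$\frac{P(J=\Delta)}{P(J=\Delta-1)}=\frac{(\Delta+1)(d+2)}{\Delta d},\qquad\frac{P(J=\Delta+1)}{P(J=\Delta)}=\frac{d+1}d.$$
Hence $P(J=\Delta)$ and $P(J=\Delta+1)$ are each at most $2.5\,P(J=\Delta-1)$. This gives $P(J\le\Delta-1)\ge1/12$. ∎

### A.2 Proof of Proposition 3.3

Measure values in the mover's favor, changing the sign of $w$ if needed. All implied constants are absolute. Let $|Np-\lambda|\le\sigma$. For large $\lambda_0$ we have $p\le0.6$, and $X'$ has standard deviation $s\in[\sigma/2,2\sigma]$.

**Binomial estimates.** Let $f$ be the probability mass function of $X'$, and $\phi$ the standard normal density. The local limit theorem states that
$$\sup_x\big|sf(x)-\phi((x-\mathbb EX')/s)\big|\to0\quad\text{as }s\to\infty.$$
Write $\nabla$ for the difference operator. By unimodality, $\|\nabla f\|_1=2\max f=O(1/\sigma)$. Splitting the trials into two halves gives $f=f_1*f_2$, so $\|\nabla^2f\|_1\le\|\nabla f_1\|_1\|\nabla f_2\|_1=O(1/\sigma^2)$.

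**Continuations.** Define the targets
$$g_0(x)=w+\tfrac\delta2\,\mathbf 1[|x-\lambda|\le\sigma],\qquad g_1(x)=w+\delta.$$
Let $v_y(x)$ denote the value that we select at $h(x,y)$. For each $y\in\{0,1\}$, scan $x\in G$ in increasing order. Select the lower of the two equilibria bracketing $g_y(x)$ if the sum of the previous errors $v_y-g_y$ is nonnegative, and the upper one otherwise. All partial sums of the errors then lie in $[-\eta,\eta]$.

The variable $X\sim\mathrm{Bin}(N,p)$ is a mixture of $X'$ and $X'+1$. Summation by parts for the errors on $G$, and condition 1 for the errors outside $G$, give
$$\mathbb Ev_y(X)=\mathbb Eg_y(X)+O(\eta/\sigma+\varepsilon),\tag{2}$$
$$\mathbb E[v_0(X'+1)-v_0(X')]=\mathbb E[g_0(X'+1)-g_0(X')]+O(\eta/\sigma^2+\varepsilon).$$

**The mover.** A member's gain from voting is the left side of the last equation, minus $c$ times the probability that she never votes after waiting. The subtracted term is at most $c'+\varepsilon$. So the gain equals
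$$\tfrac\delta2\big(f(\lceil\lambda-\sigma\rceil-1)-f(\lfloor\lambda+\sigma\rfloor)\big)+O(\eta/\sigma^2+c'+\varepsilon).$$
At $Np=\lambda-\sigma$, the difference in parentheses is at least $(\phi(0)-\phi(1)-o(1))/(2\sigma)\ge1/(20\sigma)$. At $Np=\lambda+\sigma$, it is likewise at most $-1/(20\sigma)$. For large $C$ the gain changes sign, so it vanishes at some intermediate $p$. We use this $p$.

**The other bloc.** For large $C$, the error in (2) is at most $\delta/4$. Thus
$$w-\delta/4\le\mathbb Ev_0(X)\le w+3\delta/4\le\mathbb Ev_1(X).$$
The value is therefore within $\delta$ of $w$. A member of the other bloc who votes pays $c$ for certain and does not improve her expected outcome, so waiting is optimal. ∎

### A.3 Proof of Proposition 3.4

Consider positions with $2\le d\le r/4$. Call one *final* if $\mathtt A$ leads and $r\le B$. At any other such position, let the trailing bloc move with
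$$\lambda=d+r/8,\qquad G=\{x:r/16\le x-d\le r/6\}.$$
Then $\lambda\le(r+d)/2\le N/2$ and $\sigma=\Theta(\sqrt r)$. Chernoff bounds give condition 1 with $\varepsilon=e^{-\Omega(r)}$.

**Chains.** For $x\in G$ and $y\in\{0,1\}$, the turn is an overturn. The new reserve $r'$ lies in $[5r/6,15r/16]$, and the new margin lies in $[2,r'/4]$. So every chain of such successors reaches a final position. It makes at most one move from a reserve $r\le B$, because such a move gives $\mathtt A$ the lead. All its reserves are at least $r_0/2$.

For large $r_0$ and small $\kappa_0$, Propositions 3.1 and 3.2 give the values $-1$ and $1$ at the final positions. We work backward from them using Proposition 3.3 with $\eta=2$.

**Abstainers.** If $B<n$, then $\Delta\le B$, so at most $4\max(r,B)$ voters remain at any of these positions. At most $4B$ abstain once $r\le B$. Each move from $r>B$ adds at most $4re^{-\Omega(r)}$ to the expected number, through counts outside $G$. These terms sum to at most $1$ along a chain. Hence every equilibrium that we construct has at most $5B$ expected abstainers.

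**Values.** For a move from $r\le B$, take $c'=c$. For a move from $r>B$, we have $B<n$ and may take $c'=6cB/r$. So we may use
$$\delta=O\big(r^{-1/2}+c\min\{\sqrt B,\ B/\sqrt r\}\big).$$
Reserves decrease geometrically, so these numbers sum to $O(r_0^{-1/2}+c\sqrt B)\le1/4$ along every chain.

Suppose that every successor offers a value at least $z$ and a value at most $-z$. Steering with $w=\pm(z-\delta)$ then gives a value at least $z-2\delta$ and one at most $-(z-2\delta)$. Starting from $z=1$, the total loss is at most $1/2$. ∎

### A.4 Proof of Proposition 4.1

Put
$$\varepsilon=e^{-L}/L,\qquad c'=\frac{c(5B+3n^2\varepsilon)}{\gamma n},\qquad\beta=6C\sqrt L\,(c'+\varepsilon).$$
Since $cB=o(\sqrt n)$ and $(n+cn^{3/2})\varepsilon=1/L$, we have $\beta=o(\sqrt{L/n})$.

**Slow moves.** At a position with $d\le20L$ and $r\ge\gamma n+20L$, let the trailing bloc ($\mathtt F$ at a tie) move with
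$$\lambda=2(L+L^{2/3}+d\ln2),\qquad G=\{x:3\le x-d\le20L\}.$$
Here $\sqrt L\le\sigma\le6\sqrt L$. Exponential moments give
$$P(X'\le d+2)\le2^{d+2}e^{-\mathbb EX'/2}\le e^{-L-L^{2/3}+O(\sqrt L)},$$
$$P(X'+1>d+20L)\le(2/3)^{d+20L-1}e^{\mathbb EX'/2}\le e^{L-20L\ln(9/8)+o(L)}\le e^{-1.3L}.$$
So condition 1 holds for large $n$. For $x\in G$ and $y\in\{0,1\}$, the turn is an overturn, the new margin lies in $[2,20L]$, and the reserve drops by $x-d\in[3,20L]$.

Every equilibrium below consists of slow moves followed by an equilibrium from Proposition 3.4. If $B<n$, each slow move adds at most $3n\varepsilon$ expected abstainers, and there are at most $n$ such moves. If $B=n$, then $c'\ge c$. In both cases, all these equilibria have net cost at most $c'$ at reserves $r\ge\gamma n$. Steering thus applies whenever
$$\delta\ge C\eta/\sqrt L+\beta.\tag{3}$$

**Fine brackets.** Let $\eta_0=2$, $z_0=1/2$, and
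$$\delta_k=C\eta_k/\sqrt L+\beta,\qquad\eta_{k+1}=2\delta_k,\qquad z_{k+1}=z_k-2\delta_k.$$
We claim that at positions with $2\le d\le20L$ and $r\ge\gamma n+20Lk$, every $|g|\le z_k$ is $\eta_k$-bracketed. For $k=0$, this is Proposition 3.4. For the inductive step, steer to $w=g-\delta_k$ and to $w=g+\delta_k$.

The recursion gives $\eta_k\le2(2C/\sqrt L)^k+4\beta$. For $k=\lceil\ln n\rceil$, we obtain $z_k=1/2-o(1)$ and
$$\eta_k\le\eta:=2/n+4\beta=o(\sqrt{L/n}).$$
So at positions with $2\le d\le20L$ and $r\ge1.5\gamma n$, every $|g|\le0.4$ is $\eta$-bracketed. We call these the *fine brackets*.

**Long equilibria.** For positions $h$ with $d\le20L$ and $r\ge2\gamma n$, and for $|w|\le1/4$, we define an equilibrium $\mathcal E(h,w)$ with value within $\eta/2$ of $w$. We use induction on $r$, and a slow move with $\delta=\eta/2$, which satisfies (3).

At a successor $h'$, bracket $g$ by $\mathcal E(h',g\pm\eta/2)$ if $h'$ has reserve at least $2\gamma n$ and $|g|+\eta/2\le1/4$. Otherwise, use the fine brackets.

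**Duration.** Start from $\mathcal E(h,w)$ with $h$ and $w$ as in the statement. Stop after $H=\lfloor(1-4\gamma)(1-\ln2)n/L\rfloor$ moves, or earlier if play leaves the family $\mathcal E$. It can leave in three ways, each of which has probability $o(1)$.

1. *A count falls outside $G$.* This has probability at most $H\varepsilon=o(1)$.

2. *The target becomes too large.* The continuation value is a martingale that starts within $1/8+\eta$ of zero. Its increments are at most $2\eta$ in absolute value when $x\in G$, and at most $2$ otherwise. Its variance at the stopping time is thus at most $4H(\eta^2+\varepsilon)=o(1)$. This exit requires an absolute value of at least $1/4-2\eta$, so Chebyshev's inequality applies.

3. *The reserve falls below $2\gamma n$.* Let $x_i$ be the count in move $i$ and $d_i$ the resulting margin, and let $Z=\sum_id_i$, summed up to the stopping time. The sum of the $x_i$ minus their conditional means has variance $O(HL)=O(n)$, so it is $o(n)$ with probability $1-o(1)$. If also all counts lie in $G$, then $x_i=d_{i-1}+d_i$, and our choice of $\lambda$ gives
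$$2Z\le2LH+2Z\ln2+o(n).$$
Hence $Z\le(1-4\gamma+o(1))n$. The reserve has dropped by $Z$, so it still exceeds $2\gamma n$.

With probability $1-o(1)$, all $H$ moves occur and are overturns. ∎

### A.5 Proof of Theorem 4.2

Fix $\gamma\in(0,1/8)$. Call a history at the start of a turn $t\le T$ *regular* if each past turn had at most $m+1$ votes.

**Beliefs.** At a regular history, list the votes chronologically, with $\mathtt F$ first within a turn. Consider those that an uninformed voter could have cast. Ascribe the first $m$ of them (or all, if there are fewer) to uninformed voters, and ascribe all other votes to informed voters. Voters believe this *explanation*, with uniformly random identities. From turn $T$ on, all votes are informed, and beliefs are updated by counting.

**Strategies.** At regular histories before turn $T$, informed voters wait. The explanation is therefore correct on the equilibrium path.

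At turn $T$, add to each bloc the uninformed votes ascribed to its side. The history becomes a position $h$ of a game without uninformed voters. In that game the smaller bloc has size $n'\in[n,n+m]$, and the sizes differ by at most $\Delta+m$. We relabel the blocs if necessary when applying earlier results.

In the cheap case take $B=n'$. In the close case take $B=\max(\Delta+m,r_1)$, where $r_1\ge r_0$ is a constant chosen below, and put $\kappa=\kappa_0/(m+r_1)$. In both cases Proposition 4.1 applies for large $n$. Voters follow $\mathcal E(h,w(\ell))$, where $\ell$ is the signed lead of $\mathtt F$ at the start of turn $T$, and the target value for $\mathtt F$ is
$$w(\ell)=-\alpha\ell,\qquad\alpha=\frac1{8T(m+1)}.$$

**Remaining information sets.** Suppose that in an all-in turn the voting bloc casts at least the believed number of votes, and the other bloc casts none. Then we prescribe waiting, which is optimal under any belief by (R2).

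The information sets still unspecified follow an irregular history or contradict the explanation. All later information sets of the same voter are also unspecified. We complete them by the standard construction of [KW82]: add vanishing trembles to all actions, take a symmetric equilibrium of the agents at these sets with the other behavior fixed, and pass to a convergent subsequence of strategies and beliefs. This makes them sequentially rational. From turn $T$ on, a voter who believes the explanation cannot reach them by deviating.

**Early deviations.** It remains to consider a vote at a regular history before turn $T$, taking its explanation as the true state. Say that the deviator supports $\mathtt F$; the other case is symmetric.

Couple the uninformed arrivals and coins with and without her vote. An uninformed vote is monotone in the current lead. So the leads at turn $T$ satisfy $\ell'\ge\ell+1$, and $w(\ell')\le w(\ell)-\alpha$.

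The history stays regular, but its explanation may now be wrong. It may ascribe her vote to an uninformed voter, and may then miss one uninformed vote. Compared with the explanation at turn $T$, her bloc thus has as many remaining voters or one fewer, and the other bloc has as many or one more.

We compare play under the true and the believed numbers, until a final position is reached or a count falls outside $G$. The likelihood ratio of $\mathrm{Bin}(N-1,p)$ to $\mathrm{Bin}(N,p)$ is $(N-x)/(N(1-p))$. Its variance is $p/(N(1-p))$, which bounds the squared Hellinger distance between the two laws.

Each of the at most $n$ slow moves therefore contributes $O_\gamma(L/n^2)$. An endgame move contributes $O(1/r)$, and these reserves decrease geometrically and are at least $\frac56\min(B,\gamma n)$. By induction on moves, the squared Hellinger distance between the two laws of play is at most the largest sum of these contributions along a path. So their total variation distance is $O(B^{-1/2})+o(1)$. The believed probability that some count falls outside $G$ obeys the same bound.

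At a final position, concession has the believed outcome. So does an all-in by the opposing bloc, which has at least the believed number of voters. An all-in by her own bloc is believed to win surely, so its true outcome cannot be better for her.

Her utility from voting is thus at most
$$\mathbb Ew(\ell)-\alpha+O(B^{-1/2})+o(1)-c,$$
with an absolute implied constant. Waiting gives at least $\mathbb Ew(\ell)-o(1)-c$. If $r_1$ is large in terms of $T$ and $m$, waiting is strictly better for large $n$. The explanation stays correct while she waits, so backward induction also excludes plans to vote at a later turn before $T$.

The profile is an equilibrium, and Proposition 4.1 bounds its overtime from below. As $\kappa$ does not depend on $\gamma$, we may let $\gamma\to0$ sufficiently slowly. ∎

### A.6 Proof of Proposition 4.3

Let $S$ be the total vote for the given alternative, and $d_t$ the margin after turn $t$. Turns $T,\dots,\tau-1$ are overturns. This has three consequences.

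- **(a)** In any three consecutive overturns, each alternative receives a vote. In particular, $W\le3S+3$.
- **(b)** We have $\sum_{t=T}^{\tau-2}d_t\le S$. If the alternative leads after turn $t$, it built that lead in turn $t$. If it trails, it erases the deficit in turn $t+1$. These tasks use distinct votes.
- **(c)** If $\tau>T$, at most $2S$ votes are cast through turn $\tau-2$. This is because the other alternative cannot lead after both turn $\tau-2$ and turn $\tau-1$.

**Bad turns.** Call an overtime turn *bad* if it is risky, if some bloc has fewer than $\Lambda^4$ voters left, or if some bloc's expected vote in it exceeds $\Lambda^{3/2}$.

By (a), there are $O(\Lambda^4)$ turns of the second kind. A turn of the third kind receives at least $\Lambda^{3/2}/2$ votes with probability at least $1/2$. By (c), the expected number of these turns is $O(K/\Lambda^{3/2}+1)$. In total, the expected number of bad turns is $O(U+\Lambda^4+K/\Lambda^{3/2})$.

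**Good turns.** Condition on the state at the start of any other overtime turn $t$, and write $d=d_{t-1}$. Let $X$ be the vote of the trailing bloc and $Y$ that of the other, with means $\lambda$ and $\mu$. At a tie, label the blocs so that $\lambda\ge\mu$.

These are independent binomial variables with at least $\Lambda^4$ trials and means at most $\Lambda^{3/2}$. For an integer $0\le k\le\lambda$ and $x=\lambda-k$, Stirling's formula gives
$$P(X=k)\ge(1-o(1))e^{-\lambda}\lambda^k/k!\ge\exp\big(-x+\min(k,x)\ln2-o(\Lambda)\big).\tag{4}$$
Here we used $k\ln(1+x/k)\ge\min(k,x)\ln2$. The same estimate applies to $Y$. In particular, $P(X=\lfloor\lambda\rfloor)$ and $P(Y=\lfloor\mu\rfloor)$ are at least $e^{-o(\Lambda)}$.

Take $k=\lfloor\mu\rfloor+\max(d-1,0)$. If $k>\lambda$, then $d\ge1$, and the event $\{X=\lfloor\lambda\rfloor,Y=\lfloor\mu\rfloor\}$ closes the ballot. That would make the turn risky. So $k\le\lambda$. The event $\{X=k,Y=\lfloor\mu\rfloor\}$ closes the ballot, and (4) implies
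$$x-\min(k,x)\ln2\ge\Lambda-o(\Lambda).$$

Put $D=\Lambda/(1-\ln2)$ and $z_t=\min(d_t,D)$. Considering $x\le k$ and $x>k$ separately, we obtain $x\ge\Lambda+z_{t-1}\ln2-o(\Lambda)$.

The new margin is at least $X-Y-d$, which has mean at least $x-2$ and variance at most $2\Lambda^{3/2}$. Since $\Lambda+z_{t-1}\ln2\le D$, Chebyshev's inequality yields
$$\mathbb E[z_t-z_{t-1}\ln2\mid\text{state}]\ge\Lambda-o(\Lambda).$$

**Summation.** In a bad turn, $z_t-z_{t-1}\ln2\ge-D$. By (b),
$$\sum_{t=T+1}^{\tau}(z_t-z_{t-1}\ln2)\le(1-\ln2)S+2D.$$
Taking expectations and inserting the bound on bad turns proves the first claim.

The ballot closes only once, so $U\le e^\Lambda$. The choice $\Lambda=\ln K-2\ln\ln K$ gives the second claim. ∎

### A.7 Proof of Proposition 4.4

Condition on $h$, and measure the outcome $M\in\{-1,1\}$ and the martingale $V$ in the bloc's favor. Let $\xi=\sum_i(\mathbf 1[i\text{ votes now}]-p)$, summed over the bloc's remaining members.

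Each of them is indifferent and has Bayesian beliefs. So, conditional on $i$ being one of them,
$$\mathbb E[M\mid i\text{ votes now}]-\mathbb E[M\mid i\text{ waits}]=c\,P(i\text{ never votes}\mid i\text{ waits}).$$
Multiply by $p(1-p)P(i\text{ remains})$ and sum over the bloc. This gives $\mathbb E[M\xi]=cpR$.

The variable $\xi$ has mean zero given the current state and is determined by the next state. Hence $\mathbb E[(V_{t+1}-V_t)\xi]=cpR$. Since $\mathbb E\xi^2=\bar Np(1-p)$, the claim follows from the Cauchy–Schwarz inequality. ∎

### A.8 Proof of Theorem 4.5

Apply Proposition 4.3 with $K=n+m$. If $c\sqrt n\le\ln^5n$, then $L\sim\ln n$ and we are done. Otherwise take $\Lambda=\ln(cn^{3/2}/\ln^5n)\sim L$. It suffices to prove that $U=O(n/\ln^2n)$.

Given the history at the start of turn $t$, let $R_t$ be the expected number of informed $\mathtt F$ abstainers, and $\lambda_t$ the expected number of informed $\mathtt F$ votes in that turn. Proposition 4.4 and $\bar N\le n$ imply
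$$\mathbb E\sum_t\lambda_tR_t^2\le n^2/c^2.$$
Turns with $p\in\{0,1\}$ contribute zero to this sum. Let $t^*$ be the first turn with $R_t\le\sqrt n\ln n/c$, or infinity if there is none. We count risky turns in three groups.

1. *Turns before $t^*$.* The expected number of informed $\mathtt F$ votes in these turns is at most $n/\ln^2n$. By (a), they include $O(n/\ln^2n)$ overtime turns in expectation.

2. *Turns starting with fewer than $n/\ln^2n$ remaining $\mathtt F$ voters.* By (a), there are $O(n/\ln^2n)$ such overtime turns.

3. *All other risky turns.* If one of them closes the ballot with at most $\Lambda^2$ votes, then at least $n/(2\ln^2n)$ informed $\mathtt F$ voters abstain. By Markov's inequality at $t^*$, this has probability at most $2\ln^3n/(c\sqrt n)$. Each such turn causes this event with conditional probability above $e^{-\Lambda}$. Their expected number is therefore at most $2e^\Lambda\ln^3n/(c\sqrt n)=2n/\ln^2n$. ∎

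### A.9 Proof of Theorem 4.6

For a history $h$ of positive probability, let $Y(h)$ be the expected number of future informed $\mathtt A$ votes. Let $Q(h)\le1$ be the expected sum of the future squared increments of $V$. We prove $Y(h)\le8Q(h)/c^2$ by backward induction.

If the ballot is closed or $\mathtt A$ has more than $n+m$ votes, then $Y(h)=0$, because voting is costly. Otherwise, in every possible state, $\mathtt A$ has $N\ge\Delta-m\ge18/c^2$ voters left. Let $p$ be their voting probability. The inductive step is immediate if $p=0$, so let $p>0$.

**Many voters wait.** Consider one $\mathtt A$ voter, and let $J$ count the other $\mathtt A$ voters who wait. Put $k=\Delta-m-1\ge2m+17/c^2$ and $\pi=P(J\ge k)$.

If $J<k$, then $\mathtt A$ wins without her, and voting loses $c$ compared with never voting. Otherwise it gains at most $2$. Hence $c(1-\pi)\le2\pi$, so $\pi\ge c/3>2/k$.

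In a state where $(N-1)(1-p)\le k/2$, Chebyshev's inequality gives $P(J\ge k)\le2/k$. So some possible state has $N(1-p)>k/2$. As $N$ varies by at most $m$ across states,
$$\bar N(1-p)>k/2-m>8/c^2.\tag{5}$$

**Inductive step.** At each successor, either $Y=0$, or $Y\le8/c^2$ and at least $18/c^2$ voters of $\mathtt A$ remain. In both cases, at least half of them abstain in expectation. So $R\ge\bar N(1-p)/2$, and Proposition 4.4 gives
$$1\ge\mathbb E[(V_{t+1}-V_t)^2\mid h]\ge c^2\bar Np(1-p)/4.$$
By (5), $p<1/2$. The expected squared increment is thus at least $c^2\bar Np/8$, where $\bar Np$ is the expected informed $\mathtt A$ vote in this turn. This completes the induction. The bounds on $\mathbb EW$ follow from Proposition 4.3 with $K=8/c^2+m$.

**Tightness.** Let $m=0$. There is $\zeta>0$ such that, whenever $n\ge1/\zeta$ and $c^2n\le\zeta$, some equilibrium has $\mathbb EW\ge n/(10\ln n)$, whatever $\Delta$ is. Otherwise, a sequence of counterexamples with $\zeta\to0$ would contradict the cheap case of Theorem 4.2. Taking $n=\lfloor\zeta/c^2\rfloor$ and letting $c\to0$ gives the claim. ∎

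## B Glossary

| Symbol | Meaning |
|---|---|
| $n,\ n+\Delta$ | Sizes of the informed blocs $\mathtt F$ and $\mathtt A$ |
| $m,\ \vec q$ | Number and arrival distribution of uninformed voters |
| $c,\ c'$ | Voting cost, and a bound on the net cost |
| $T,\ \tau,\ W$ | Last scheduled turn, closing turn, and overtime |
| $d,\ r$ | Margin and reserve of a position |
| $B$ | Reserve at or below which the endgame concludes |
| $L$ | $\ln(n+cn^{3/2})$ |
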